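# No-gap second order optimality conditions for singular controls in state-constrained parabolic boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of the heat equation with a nonlinear boundary condition, bounds on the control, and integral constraints on the state at every time. The data are smooth, the boundary condition and the objective are affine in the control, and the coefficient of the control in the boundary condition does not vanish. Two strict pointwise conditions of Legendre type are imposed on the switching set. Under these conditions, positivity of the second variation on a critical cone in $H^{-1/2,-1/4}$ implies strong local optimality with quadratic growth of the state in the energy norm. If the active state constraints satisfy a rank condition, this positivity is also necessary for such growth. No arc structure is assumed, and no curvature term appears. The proof rests on a regularity theorem for stationary controls. We also show that the Legendre conditions are sharp, including the constant $\sqrt2$ in the condition at the final time.

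**Key words.** Optimal control, nonlinear boundary condition, singular control, state constraint, second order condition, Legendre condition

**AMS subject classifications.** 49K20, 49K30, 49N60, 35K60

## 1. Introduction

Goldberg and Tröltzsch [13] established second order sufficient conditions for parabolic boundary control with control bounds and integral state constraints. Their condition is coercivity in the $L_2$-norm of the control. The same kind of condition is used in later work on state constraints [7], [19] and on the control of a Robin coefficient [9]. It cannot be expected when the problem is affine in the control, as in the control of a heat transfer coefficient at a linear price. The second variation then tends to zero along weakly null sequences of controls. Moreover, optimal controls may be *singular*, that is, the switching function may vanish on a set of positive measure.

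For ordinary differential equations, singular controls are treated by the Goh transformation; see Aronna et al. [2], [3]. Aronna, Bonnans and Kröner [4] extended this method to parabolic equations with finitely many time-dependent controls and with state constraints of the type considered here. They assume finitely many arcs, and their sufficient condition is posed on a larger cone than their necessary one.

For controls depending on the space variable, Casas [6] and Casas and Mateos [8] derived sufficient conditions on enlarged critical cones, using the $L_2$-norm of the linearized state. Bilinear bang-bang problems are treated in [10] under a structural assumption on the adjoint state. Christof and Wachsmuth [11] closed the gap between necessary and sufficient conditions by an abstract curvature functional, which they evaluated for regular switching surfaces. We know of no characterization of quadratic growth for singular parabolic boundary controls by the second variation on a critical cone.

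This paper gives such a characterization. The mixed term of the second variation is essentially $\int a\,y\,\partial_ny$, where $y$ is the linearized state and $a$ is an explicit coefficient. By Green's formula, this term is a weighted energy of $y$. Mazari and Privat [17] used a related mechanism to prove bang-bang properties of Robin coefficients in elliptic problems. We consider the case $a>0$, with smooth data and a nonvanishing coefficient of the control in the boundary condition. Our results are the following.

1. If $a>0$ on the switching set, a stationary control belongs to $H^{1/2,1/4}$ locally in time (Theorem 3.1). As a consequence, the control bounds contribute no curvature, whatever the geometry of the bang and singular regions (Lemma 5.1).
2. Suppose also that $\varphi_{ww}+\sqrt2\,a>0$ on the switching set at the final time, where $\varphi$ is the terminal cost. Then positivity of the second variation on the critical cone implies strong local optimality with quadratic growth in the energy norm. Under a rank condition on the active state constraints, the two properties are equivalent (Theorem 5.4).
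3. Under the rank condition, growth forces $a>0$ on the singular set. It forces the terminal inequality wherever the control stays away from its bounds near the final time (Theorem 6.1).

The critical cone has to contain distributions, as an example in Section 6 shows. The degenerate case $a=0$, which includes pure tracking problems, is not covered by the main theorem. Neither are controls that jump across a hypersurface of the spatial boundary on a whole time interval, since Theorem 3.1 shows that they are incompatible with our Legendre condition.

We use the following *notation*. We put $\Omega_T=(0,T)\times\Omega$, $\Gamma_T=(0,T)\times\Gamma$ and $v_\pm=\max(\pm v,0)$. The space $C^\alpha$ consists of the functions that are Hölder continuous with exponent $\alpha$ in $x$ and $\alpha/2$ in $t$. Let $\mu_j$ be the eigenvalues of $-\Delta_\Gamma$ and let $\tau$ be the Fourier variable in time. Then
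$$\mathcal H^s=H^{s,s/2}(\mathbb R\times\Gamma),\qquad \|v\|_{\mathcal H^s}^2=\sum_j\int(1+|\tau|+\mu_j)^s|\hat v_j(\tau)|^2d\tau .$$
We write $Y=H^{1/2,1/4}(\Gamma_T)$, with the Slobodeckij norm, and $X=Y^*$, with the pairing $\langle\cdot,\cdot\rangle$. The *energy norm* is given by
$$|||y|||^2=\int_{\Omega_T}(|\nabla y|^2+y^2)+\frac12\int_\Omega y(T)^2 .$$

## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$-boundary $\Gamma$. Problem (P) is to minimize
$$F(w,u)=\int_\Omega\varphi(x,w(T,x))+\int_{\Omega_T}\psi(t,x,w)+\int_{\Gamma_T}\chi(t,x,w,u)$$
subject to
$$w_t=\Delta w-w\ \text{ in }\Omega_T,\qquad w(0)=w_0,\qquad \partial_nw=b(t,x,w,u)\ \text{ on }\Gamma_T,\tag{2.1}$$
$$0\le u\le1\quad\text{a.e. on }\Gamma_T,\tag{2.2}$$
$$(G_iw)(t):=\int_\Omega\Phi_i\,w(t)\,dx\le c_i(t)\quad\text{on }[0,T],\quad i=1,\dots,k.\tag{2.3}$$
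We assume
$$b=b_1(t,x,w)+b_2(t,x,w)u,\qquad \chi=\chi_1(t,x,w)+\chi_2(t,x,w)u,\qquad b_2>0 .$$
The functions $\varphi,\psi$ are of class $C^2$, and all other data are of class $C^\infty$. A pair $(w,u)$ is *admissible* if $w$ is a continuous weak solution of (2.1) and (2.2), (2.3) hold. With $g=\chi_2/b_2$ and $\ell=\chi_1-gb_1$ we have
$$\chi=g\,b+\ell .\tag{2.4}$$

**Remark 1.** Smooth bounds $u_1<u_2$ and the case $b_2<0$ reduce to this setting by an affine change of the control, which leaves $g$ unchanged. Only the values of the data near the reference state will matter.

We need some standard properties of $Y$, cf. [15]. The last two follow directly from the Slobodeckij norm.

- **(Y1)** $Y$ is compactly embedded in $L_2(\Gamma_T)$. Extension by zero maps $Y$ continuously into $\mathcal H^{1/2}$, so $X$ can be regarded as a closed subspace of $\mathcal H^{-1/2}$. Indicator functions of time intervals are uniformly bounded multipliers on $Y$. For the usual cut-off functions $\eta_j\in C_c^\infty(0,T)$ we have $\eta_jv\to v$. Functions of $t$ of bounded variation belong to $Y$.
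- **(Y2)** $Y\cap L_\infty$ is an algebra. Absolute values and truncations do not increase the norm, and the truncations of $v$ at $\pm M$ converge to $v$ as $M\to\infty$.
- **(Y3)** $\|cv\|_Y\le C\|c\|_{C^\alpha}\|v\|_Y$ for $\alpha>1/2$.

For $f\in L_2(\mathbb R\times\Gamma)$, let $Lf\in L_2(\mathbb R;H^1(\Omega))$ solve $y_t-\Delta y+y=0$, $\partial_ny=f$, and let $Kf$ be its trace. If $f$ is supported in $\overline{\Gamma_T}$, then $Lf$ vanishes for $t\le0$. The adjoint $K^*$ is obtained by reversing time. The following facts are classical [14], [15].

- **(K1)** For $f\in L_\infty(\Gamma_T)$ and $\alpha<1$,
$$\|Lf(t)\|_\infty\le C\int_0^t(t-s)^{-1/2}\|f(s)\|_\infty\,ds,\qquad\|Lf\|_{C^\alpha}\le C_\alpha\|f\|_\infty .$$
 Admissible states belong to $C^\alpha$.
- **(K2)** If $y\in L_2(\mathbb R;H^1(\Omega))$, $\pm y_t-\Delta y+y\in L_2(\mathbb R\times\Omega)$ and $\partial_ny\in\mathcal H^{1/2}$, then $y\in H^{2,1}(\mathbb R\times\Omega)$ and its trace lies in $\mathcal H^{3/2}$.

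Part (i) of the next lemma is essentially due to Arnold and Noon [1] and Costabel [12].

**Lemma 2.1.**

*(i) $K$ and $K^*$ are continuous from $\mathcal H^{-1/2}$ to $\mathcal H^{1/2}$ and from $L_2$ to $\mathcal H^1$. The operator $L$ is continuous from $X$ to $C([0,T];L_2(\Omega))$ and compact from $X$ to $L_2(\Omega_T)$. Moreover, $\langle f,Kf\rangle=|||Lf|||^2$ is equivalent to $\|f\|_X^2$.*

*(ii) Let $U$ denote composition with the flow at time $h$ of a smooth vector field on $\overline\Omega$ tangent to $\Gamma$. Then $\|UKf-KUf\|_{\mathcal H^{1/2}}\le C|h|\,\|f\|_{L_2}$ for small $h$, and likewise for $K^*$.*

*Proof.* The Fourier transform $\hat y$ of $y=Lf$ solves
$$A_\tau(\hat y,v):=\int_\Omega\nabla\hat y\cdot\nabla\bar v+(1+i\tau)\hat y\bar v=\int_\Gamma\hat f\bar v .$$
The form $A_\tau$ is bounded and coercive in modulus for $\|v\|_\tau^2=\|\nabla v\|^2+(1+|\tau|)\|v\|^2$, uniformly in $\tau$. Since $\mathcal H^{1/2}$ is the trace space of $H^{1,1/2}(\mathbb R\times\Omega)$, the norms $\|y\|_{H^{1,1/2}}$ and $\|f\|_{\mathcal H^{-1/2}}$ are equivalent. This gives the compactness and, by interpolation with (K2), the mapping properties of $K$ and $K^*$.

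The equation yields $|\tau|\,\|\hat y\|_{H^{-1}}\le\|\hat y\|_{H^1}$. With the interpolation inequality $\|v\|_{L_2}^2\le C\|v\|_{H^{-1}}\|v\|_{H^1}$ we get $\|\hat y\|_\tau\le C\|\hat y\|_{H^1}$. Hence $\langle f,Kf\rangle=\|y\|^2_{L_2(\mathbb R;H^1)}$ is equivalent to $\|f\|^2_{\mathcal H^{-1/2}}$. The energy identity on $(0,t)$, (Y1) and density give the remaining assertions of (i).

After a change of variables, $U\hat y$ solves a problem with a form $A_\tau^h$ and boundary datum $j_hU\hat f$. Here $|j_h-1|\le C|h|$ and $|(A^h_\tau-A_\tau)(v,v')|\le C|h|\,\|v\|_\tau\|v'\|_\tau$. Coercivity and the trace theorem yield (ii). □

For smooth $c$ on $\overline{\Omega_T}$, $f\in X$ and $y=Lf$, testing the equation with $cy$ gives
$$2\langle f,cy\rangle=\int_{\Omega_T}\big(2c|\nabla y|^2+(2c-c_t)y^2+2y\nabla c\cdot\nabla y\big)+\int_\Omega c(T)y(T)^2.\tag{2.5}$$
The terminal cost is of the same order as this expression. The next lemma compares the two.

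**Lemma 2.2.**

*(i) Finite energy solutions of $v_t=\Delta v$ on $(0,T)\times\mathbb R^n_+$ with $v(0)=0$ satisfy*
$$\|v(T)\|^2\le\sqrt2\Big(\tfrac12\|v(T)\|^2+\iint|\nabla v|^2\Big),\quad\text{that is,}\quad\|v(T)\|^2\le(2+2\sqrt2)\iint|\nabla v|^2 .$$
*On the half-line, the constant is approached by solutions with flux in $C_c^\infty(0,T)$.*

*(ii) Let $c>0$ be smooth on $\overline{\Omega_T}$, $f_j\rightharpoonup0$ in $X$ and $y_j=Lf_j$. Then $y_j(T)\to0$ in $L_{2,\rm loc}(\Omega)$, and*
$$\int_\Omega c(T)y_j(T)^2\le(2+2\sqrt2)\int_{\Omega_T}c|\nabla y_j|^2+o(1).$$

*Proof.* (i) We mollify in time and take the tangential Fourier transform. The function $e^{|\xi|^2(t-T)}\hat v(t,\xi,x_n)$ solves the one-dimensional heat equation, and the exponential factor is at most 1. So it suffices to treat the half-line with a square integrable flux $f(T-t)$. There,
$$\|v(T)\|^2=\iint\frac{f(s)f(s')}{\sqrt{\pi(s+s')}}\,ds\,ds',\qquad \|v(T)\|^2+2\iint v_x^2=\iint\frac{f(s)f(s')}{\sqrt{\pi|s-s'|}}\,ds\,ds'.$$
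Up to the factor $\pi^{-1/2}$, these are convolution forms in the function $r\mapsto e^{3r/4}f(e^r)$, with kernels $(2\cosh\frac r2)^{-1/2}$ and $|2\sinh\frac r2|^{-1/2}$. Their Fourier transforms are the beta functions $B(\frac14+i\tau,\frac14-i\tau)>0$ and
$$2\,\mathrm{Re}\,B(\tfrac14+i\tau,\tfrac12)=\sqrt2\,\cosh(\pi\tau)\,B(\tfrac14+i\tau,\tfrac14-i\tau).$$
The last identity follows from the reflection formula. Thus the first form is at most $1/\sqrt2$ times the second. Functions whose transforms concentrate at $\tau=0$ approach equality.

(ii) Take a partition of unity $\sum\gamma_l(x)^2=1$ and put $v_j=\sqrt c\,\gamma_ly_j$. Since $y_j\to0$ in $L_2(\Omega_T)$, we have $(\partial_t-\Delta)v_j\to0$ in $L_2(0,T;H^{-1})$. For an interior patch, the energy estimate gives $v_j(T)\to0$.

A sufficiently small boundary patch is flattened by a map $(x',x_n)\mapsto(x',x_n-\gamma(x'))$ with $|\nabla\gamma|\le\varepsilon$. In the new variables,
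$$\|(\partial_t-\Delta)v_j\|_{L_2(H^{-1})}\le C\varepsilon\|\nabla v_j\|_{L_2}+o(1).$$
Subtract the solution with this right-hand side and zero Dirichlet and initial data, and apply (i) to the difference. This gives $\|v_j(T)\|^2\le(2+2\sqrt2+C\varepsilon)\|\nabla v_j\|^2+o(1)$. Now sum over $l$ and let $\varepsilon\to0$. □

**Lemma 2.3.** *Let $c\in C^{3/4}(\overline{\Gamma_T})$ be positive, and let $\beta\in C(\overline\Omega)$ satisfy $\beta+\sqrt2\,c(T,\cdot)>0$ on $\Gamma$. There is $\kappa>0$ such that, whenever $f_j\rightharpoonup0$ in $X$ and $y_j=Lf_j$,*
$$2\langle f_j,cy_j\rangle+\int_\Omega\beta\,y_j(T)^2\ge\kappa|||y_j|||^2+o(1).\tag{2.6}$$
*Moreover, for some $\kappa'>0$ and all $f\in X$,*
$$2\langle f,cKf\rangle\ge\kappa'\|f\|_X^2-C\|Kf\|_{L_2(\Gamma_T)}^2.\tag{2.7}$$

*Proof.* For small $\kappa$, approximate $c-\kappa$ in $C^{2/3}$ by a smooth function $c'$ that still satisfies the hypotheses. Extend $c'$ positively to $\overline{\Omega_T}$. By (Y3), we can arrange $2\langle f,cy\rangle\ge2\langle f,c'y\rangle+\kappa|||y|||^2$. Since $2/(2+2\sqrt2)=\sqrt2-1$, formula (2.5) and Lemma 2.2 give
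$$2\langle f_j,c'y_j\rangle+\int_\Omega\beta y_j(T)^2\ge\int_\Omega(\sqrt2\,c'(T)+\beta)\,y_j(T)^2+o(1)\ge o(1).$$
This proves (2.6). If (2.7) failed, there would be unit vectors $f_j$ with $Kf_j\to0$ in $L_2(\Gamma_T)$ and $\limsup\langle f_j,cKf_j\rangle\le0$. Then $f_j\rightharpoonup0$, which contradicts (2.6) for $\beta=0$. □

## 3. First order necessary optimality conditions

Fix an admissible pair $(w^o,u^o)$. Functions and partial derivatives written without arguments are evaluated along this pair. Let $I_i=\{t:(G_iw^o)(t)=c_i(t)\}$.

Given finite measures $\lambda_i\ge0$ supported in $I_i$, put
$$m_i(t)=\lambda_i((t,T]),\qquad P=\sum_im_i(t)\Phi_i(x).$$
As in [4], we write the adjoint state as $p=p_1+P$, where
$$-\partial_tp_1-\Delta p_1+p_1=\psi_w+\Delta P-P,\qquad\partial_np_1=\chi_w+pb_w-\partial_nP,\qquad p_1(T)=\varphi_w .$$
For $f\in L_2(\Gamma_T)$ and $y=Lf$, Green's formula gives
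$$\int_{\Gamma_T}pf=\int_\Omega\varphi_wy(T)+\int_{\Omega_T}\psi_wy+\int_{\Gamma_T}(\chi_w+pb_w)y+\sum_i\int G_iy\,d\lambda_i.\tag{3.1}$$
The *switching function* is $\sigma=g+p=(\chi_u+pb_u)/b_2$. It belongs to $Y\cap L_\infty$.

**Definition 1.** The pair $(w^o,u^o)$ is *stationary* if there are measures $\lambda_i$ as above such that, almost everywhere,
$$u^o=0\ \text{ where }\sigma>0,\qquad u^o=1\ \text{ where }\sigma<0.\tag{3.2}$$

Locally optimal pairs that satisfy a linearized Slater condition are stationary [13, Theorem 3.1]. *From now on, $(w^o,u^o)$ is stationary and the $\lambda_i$ are fixed.*

The *switching set* $Z$ consists of the points of $\overline{\Gamma_T}$ that have no neighbourhood on which $\sigma\ge\mathrm{const}>0$ a.e. or $\sigma\le\mathrm{const}<0$ a.e. It is closed, and it equals $\{\sigma=0\}$ if $\sigma$ is continuous. The function
$$a(t,x)=\frac{\partial}{\partial w}\Big(\frac{\chi_2}{b_2}\Big)(t,x,w^o(t,x))$$
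belongs to $C^\alpha$ for all $\alpha<1$. Our *Legendre conditions* are:

- **(L1)** $a>0$ on $Z$.
- **(L2)** $\varphi_{ww}(x)+\sqrt2\,a(T,x)>0$ whenever $(T,x)\in Z$.

Under (L1), we fix a smooth $\vartheta\ge0$ that vanishes near $Z$ and satisfies $a+\vartheta>0$ on $\overline{\Gamma_T}$. If (L2) holds too, we also arrange $\varphi_{ww}+\sqrt2(a+\vartheta)(T,\cdot)>0$ on $\Gamma$.

**Theorem 3.1.** *Assume (L1). For every $\eta\in C_c^\infty(0,T)$,*
$$\eta u^o\in Y,\qquad\eta w^o\in H^{2,1}(\Omega_T),\qquad\eta(\sigma-P)\in\mathcal H^{3/2}.$$

*Proof.* We omit the superscript $o$, put $f=b(w,u)$, and may assume $\eta\ge0$.

*Step 1: Reduction to the boundary.* By (3.2), $\sigma u=-\sigma_-$. Together with (2.4), this shows that $\partial_np_1=af+q$, where
$$q=\ell_w+\sigma(b_1)_w-\sigma_-(b_2)_w-\partial_nP\in Y .$$
Multiply the state and adjoint equations by $\eta$. By (K2),
$$\eta w-K(\eta f)\in\mathcal H^{3/2},\qquad\eta p_1-K^*(a\eta f)\in\mathcal H^{3/2}.\tag{3.3}$$
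In particular, $\eta w$, $\eta p_1$ and $\eta g$ belong to $\mathcal H^1$ for every $\eta$.

*Step 2: Differences.* Let $V_1,\dots,V_n$ be smooth vector fields on $\overline\Omega$ that agree on $\Gamma$ with the tangential projections of the unit vectors. Then $\Delta_\Gamma=\sum V_l^2$. For small $h>0$, let $U$ be either the time shift by $h$, or composition with the flow of some $V_l$ at time $h$. Put $\varrho=h^{1/2}$ in the first case and $\varrho=h$ in the second. Let
$$D=U-I,\qquad d=D(\eta f),\qquad\nu(h)=h+\|Dw\|_{L_2(J\times\Gamma)},$$
where $J\subset(0,T)$ is a compact interval containing a neighbourhood of $\operatorname{supp}\eta$.

We write $\omega$ for any nonnegative function of $h$ with $\omega\le C\varrho$ which, in the case of time shifts, also satisfies $\int_0\omega^2h^{-2}dh<\infty$. Examples are $\nu(h)$, by Step 1, and $\|Dv\|_Y$ for $v\in\mathcal H^{3/2}$. Since the $m_i$ have bounded variation, we also have $\|D(\eta\sigma)\|_{L_2}\le C\varrho$.

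We have $D(a\eta f)=ad+(Da)U(\eta f)$, and the last term has $L_2$-norm at most $C\nu$. Hence (3.3) and Lemma 2.1 give, in the norm of $Y$,
$$D(\eta w)=Kd+O(\omega),\qquad D(\eta p_1)=K^*(ad)+O(\omega).\tag{3.4}$$
Furthermore, $D(\eta g)=a_hD(\eta w)+O(h)$ in $C^{3/4}$, where $a_h=\int_0^1g_w(t,x,w+\theta Dw)\,d\theta$ tends to $a$ in $C^{3/4}(J\times\Gamma)$. By (Y3),
$$\langle d,D(\eta(\sigma-P))\rangle=2\langle d,aKd\rangle+O(\omega\|d\|_X)+o(\|d\|_X^2).$$

By (3.4), $\|Kd\|_{L_2(\Gamma_T)}\le\omega$. Near $\operatorname{supp}\vartheta$ the control is locally constant, so $\|\vartheta d\|_{L_2}\le C\nu$. Now (2.7) with $c=a+\vartheta$ yields
$$\|d\|_X^2\le C\Big(\int_{\Gamma_T}d\,D(\eta\sigma)-\int_{\Gamma_T}d\,D(\eta P)\Big)+\omega^2.\tag{3.5}$$

*Step 3: The control bounds.* By (3.2), $D(\eta\sigma)\,Du\le0$ pointwise. Also $d=\eta b_2Du+O(h+|Dw|)$ pointwise. Therefore
$$\int_{\Gamma_T}d\,D(\eta\sigma)\le C\varrho\,\nu .$$

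*Step 4: The state constraints.* For tangential flows, $\|D(\eta P)\|_Y\le Ch$. So the second integral in (3.5) is $O(h\|d\|_X)$.

For time shifts, put $\xi_i=G_iw-c_i\le0$. This function is Lipschitz continuous, and
$$\int_\Gamma\Phi_if=\xi_i'+r_i,\qquad r_i=\int_\Gamma w\,\partial_n\Phi_i-\int_\Omega w(\Delta\Phi_i-\Phi_i)+c_i' .$$
The integral over $\Omega$ is Lipschitz continuous in $t$, because $f$ is bounded. Hence $\|D(\eta r_i-\eta'\xi_i)\|_{L_2}\le C\nu$, and
$$\int_{\Gamma_T}d\,D(\eta m_i\Phi_i)=\int D(\eta m_i)\,D(\eta\xi_i)'\,dt+O(\varrho\nu).$$
We integrate by parts, using $(\eta m_i)'=\eta'm_i-\eta\lambda_i$. The integral on the right becomes
$$\int\big[2(\eta\xi_i)(t)-(\eta\xi_i)(t+h)-(\eta\xi_i)(t-h)\big]\eta(t)\,d\lambda_i(t)-\int D(\eta\xi_i)\,D(\eta'm_i)\,dt .$$
The first term is nonnegative, since $\xi_i\le0$ and $\xi_i=0$ on $\operatorname{supp}\lambda_i$. The second is $O(h^2)$. In both cases we arrive at
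$$\|d\|_X^2\le C\varrho\,\nu+\omega^2\le C\varrho^2.\tag{3.6}$$

*Step 5: Conclusion.* For tangential flows, (3.6) gives $V_l(\eta f)\in\mathcal H^{-1/2}$. Hence $\Delta_\Gamma(\eta f)\in\mathcal H^{-3/2}$.

For time shifts, (3.6) and (3.4) give $\|D(\eta w)\|_{\mathcal H^{1/2}}\le Ch^{1/2}$. The squared $L_2$-norm of the part of $\eta w$ with $|\tau|\sim2^j$ is therefore $O(2^{-3j/2})$. This holds for every $\eta$, so $\nu(h)\le Ch^{3/4}$. The first inequality in (3.6) now gives $\int_0\|d\|_X^2h^{-2}dh<\infty$, that is, $|\partial_t|^{1/2}(\eta f)\in\mathcal H^{-1/2}$.

With $M=1+|\tau|+\mu_j$ we have $M^{1/2}\le C\big(\mu_j^2M^{-3/2}+(1+|\tau|)M^{-1/2}\big)$. Consequently $\eta f\in\mathcal H^{1/2}$, and $\eta u=\eta(f-b_1)/b_2\in Y$. By (K2), $\eta w$ and $\eta p_1$ belong to $H^{2,1}$. Since $w$ is bounded, the Gagliardo–Nirenberg inequality gives $\eta\nabla w\in L_4$. After a smooth extension of $g$ to $x\in\overline\Omega$, we obtain $\eta g\in H^{2,1}$. Taking traces finishes the proof. □

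## 4. Second order sufficient optimality conditions

For $z\in X$, let $y_z=Lf$, where $f=z+b_wKf$. Thus $y_z$ solves the linearized equation with
$$\partial_ny_z=b_wy_z+z,\qquad y_z(0)=0 .$$
The operator $b_wK$ is compact on $X$. The operator $I-b_wK$ is injective, by uniqueness for the Robin problem. Hence $y_z$ is well defined, and $\|z\|:=|||y_z|||$ is an equivalent Hilbert norm on $X$.

The *second variation* is the continuous quadratic form
$$Q(z)=2\langle z,ay_z\rangle+\int_{\Gamma_T}(\chi_{ww}+pb_{ww})y_z^2+\int_{\Omega_T}\psi_{ww}y_z^2+\int_\Omega\varphi_{ww}y_z(T)^2 .$$
Note that $\chi_{wu}+pb_{wu}=ab_2+\sigma(b_2)_w$. So if $z=b_2v$ with $v\in L_\infty$ and $\sigma v=0$, then $Q(z)$ is the usual second derivative of the Lagrange function in the direction $v$.

Let $\mathcal T$ be the closure in $X$ of the bounded functions that are nonnegative on $\{u^o=0\}$ and nonpositive on $\{u^o=1\}$. Put $\mathcal C_0=\{z\in\mathcal T:\langle z,\sigma\rangle=0\}$. The *critical cone* is
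$$\mathcal C=\Big\{z\in\mathcal C_0:\ G_iy_z\le0\text{ on }I_i,\ \ \int G_iy_z\,d\lambda_i=0,\ \ i=1,\dots,k\Big\}.$$

Let $(w,u)$ satisfy (2.1) and (2.2). We put
$$y=w-w^o,\qquad\zeta=b_2(\cdot,w)(u-u^o),\qquad\mathcal N(y)=b(\cdot,w^o+y,u^o)-b(\cdot,w^o,u^o)-b_wy .$$
Then $y=y_z$ with $z=\zeta+\mathcal N(y)$. For $\|y\|_\infty\le1$,
$$\|\mathcal N(y)\|\le C\|y\|_\infty\|z\|.\tag{4.1}$$

**Lemma 4.1.** *As $\|y\|_\infty\to0$, uniformly in $u$,*
$$F(w,u)-F(w^o,u^o)=\int_{\Gamma_T}\sigma\zeta-\sum_i\int G_iy\,d\lambda_i+\frac12Q(z)+o(\|z\|^2).$$

*Proof.* Put $f^o=\partial_nw^o$. By (2.4), the increment of $\chi$ equals
$$g(w^o)\partial_ny+\big[(g(w)-g(w^o))f^o+\ell(w)-\ell(w^o)\big]+(g(w)-g(w^o))\,\partial_ny .$$
The flux of $y$ is uniformly bounded. By (K1) and interpolation, $\|y\|_{C^{3/4}}\to0$. Thus $g(w)-g(w^o)=(a+r)y$ with $\|r\|_{C^{3/4}}\to0$. By (Y3), the integral of the last term is $\langle z+b_wy,ay\rangle+o(\|z\|^2)$.

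We expand the bracket and the terms with $\varphi,\psi$ by Taylor's formula. The remainders are $o(\|z\|^2)$. Since $\chi_w+pb_w=af^o+\ell_w+\sigma b_w$, formula (3.1) shows that the first order terms add up to
$$\int_{\Gamma_T}\sigma(\partial_ny-b_wy)-\sum_i\int G_iy\,d\lambda_i .$$
Here $\partial_ny-b_wy=\zeta+\frac12b_{ww}y^2+o(y^2)$. Finally, $g_{ww}f^o+\ell_{ww}+2ab_w+\sigma b_{ww}=\chi_{ww}+pb_{ww}$. □

The next proof is the usual argument for Legendre forms [5], carried out in $X$.

**Theorem 4.2.** *Assume (L1), (L2), and $Q(z)>0$ for all $z\in\mathcal C\setminus\{0\}$. Then there are $\delta,\varepsilon>0$ such that*
$$F(w,u)\ge F(w^o,u^o)+\delta\,|||w-w^o|||^2\tag{4.2}$$
*for all admissible $(w,u)$ with $\|w-w^o\|_\infty\le\varepsilon$.*

*Proof.* Otherwise there are admissible pairs with $\|y_j\|_\infty\to0$ and $\rho_j=\|z_j\|>0$ such that
$$\int_{\Gamma_T}\sigma\zeta_j+\sum_i\int(-G_iy_j)\,d\lambda_i+\frac12Q(z_j)\le o(\rho_j^2).$$
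We have $\sigma\zeta_j=|\sigma||\zeta_j|$, and $G_iy_j\le0$ on $I_i$. So the first two terms are nonnegative, and therefore $O(\rho_j^2)$. Along a subsequence, $z_j/\rho_j\rightharpoonup z$. By (4.1), also $\zeta_j/\rho_j\rightharpoonup z$. It follows that $z\in\mathcal C$.

On $\operatorname{supp}\vartheta$, the function $|\sigma|$ is bounded away from zero. Hence $\int\vartheta|\zeta_j|=O(\rho_j^2)$. This gives $\vartheta z=0$ and $\langle z_j,\vartheta y_j\rangle=o(\rho_j^2)$. The form $\tilde Q(z')=Q(z')+2\langle z',\vartheta y_{z'}\rangle$ therefore satisfies $\tilde Q(z)=Q(z)$ and $\tilde Q(z_j/\rho_j)\le o(1)$.

Write $z_j/\rho_j=z+d_j$ with $d_j\rightharpoonup0$. We apply (2.6) with $c=a+\vartheta$ and $\beta=\varphi_{ww}$. All other terms of $\tilde Q(d_j)$ tend to zero by compactness. Hence
$$o(1)\ge\tilde Q(z+d_j)\ge Q(z)+\kappa\|d_j\|^2+o(1).$$
This forces $z=0$ and $d_j\to0$, which contradicts $\|z+d_j\|=1$. □

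## 5. Second order necessary optimality conditions

An element of $\mathcal C_0$ may be a distribution carried by a null set. We have to reach it by feasible variations whose first order cost is negligible.

**Definition 2.** A direction $z\in X$ is *attainable* if there are $\zeta_\rho\in L_\infty(\Gamma_T)$ and numbers $\varepsilon_\rho\to0$ such that, as $\rho\downarrow0$,
$$-\varepsilon_\rho u^o\le\zeta_\rho\le\varepsilon_\rho(1-u^o),\qquad\zeta_\rho/\rho\to z\text{ in }X,\qquad\int_{\Gamma_T}\sigma\zeta_\rho=o(\rho^2).$$

The following lemma takes the place of polyhedricity in the sense of Mignot [18]. In the terminology of [11], it says that the control bounds have no curvature.

**Lemma 5.1.** *Under (L1), every $z\in\mathcal C_0$ is attainable.*

*Proof.* We write $u=u^o$ and use the dual norm of $Y$ on $X$. It suffices to construct $\zeta_\rho$ with $1$ in place of $\varepsilon_\rho$. Indeed, we can apply this to $z/\varepsilon$, multiply by $\varepsilon$, and let $\varepsilon\to0$ slowly.

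*Step 1: Duality.* Let $\zeta_\rho$ minimize
$$\tfrac12\|\zeta/\rho-z\|_X^2+\rho^{-2}\int\sigma\zeta\qquad\text{subject to }-u\le\zeta\le1-u .$$
Let $v_\rho\in Y$ be the Riesz representative of $\zeta_\rho/\rho-z$. Then $\zeta_\rho$ minimizes $\int(\sigma+\rho v_\rho)\zeta$ over the same set. The minimal value is $-N_\rho$, where
$$N_\rho=\int(1-u)(\sigma+\rho v_\rho)_-+u(\sigma+\rho v_\rho)_+ .$$
This identity can be written as
$$\|v_\rho\|_Y^2+\rho^{-2}\int\sigma\zeta_\rho+\rho^{-2}N_\rho=-\langle z,v_\rho\rangle.\tag{5.1}$$
All terms on the left are nonnegative. Hence $v_\rho$ is bounded and $N_\rho\le C\rho^2$. The lemma follows from (5.1) once we show that $\langle z,v\rangle\ge0$ for every weak limit $v$ of $v_\rho$ along a sequence $\rho\to0$.

*Step 2: A subspace annihilated by $z$.* Let $\mathcal J$ be the closure in $Y$ of the functions $\theta\in Y$ with $|\theta|\le A|\sigma|$ for some constant $A$. For such $\theta$, the functions $A\sigma\pm\theta$ pair nonnegatively with $\mathcal T$, by (3.2). Since $\langle z,\sigma\rangle=0$, the functional $z$ vanishes on $\mathcal J$. Elements of $\mathcal J$ vanish a.e. on $\{\sigma=0\}$.

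*Step 3: The main claim.* Let $\gamma\in C_c^\infty(\Gamma_T)$, $0\le\gamma\le1$, be supported in a coordinate patch, and let $M>0$. We claim that
$$\theta:=\gamma(1-u)\min(v_-,M)\in\mathcal J.\tag{5.2}$$
Define $\theta_\rho$ in the same way from $v_\rho$. By Theorem 3.1 and (Y2), $\theta_\rho$ is bounded in $Y$, so $\theta_\rho\rightharpoonup\theta$.

Put $s=\gamma\sigma$ and $q_\rho=(\theta_\rho-s_+/\rho)_+$. Since $\sigma\ge0$ on $\{u<1\}$,
$$0\le q_\rho\le M,\qquad\|q_\rho\|_{L_1}\le N_\rho/\rho\le C\rho,\qquad\text{hence}\quad\|q_\rho\|_{L_2}^2\le CM\rho .$$
Fix $\delta\in(0,1)$ and put $r=\delta\rho$. In the chart, we convolve with a nonnegative mollifier $k_r$ of width $r^2$ in time and $r$ in space. Then $k_r*\theta_\rho\rightharpoonup\theta$ in $Y$. Moreover, $\|k_r*q_\rho\|_Y\le Cr^{-1/2}\|q_\rho\|_{L_2}$ is bounded for fixed $\delta$, so $k_r*q_\rho\rightharpoonup0$ in $Y$.

We next estimate $k_r*s_+$. By Theorem 3.1, $s_1=\gamma(\sigma-P)\in\mathcal H^{3/2}$. Therefore
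$$S_r=\int k_r(h)\,|s_1(\cdot-h)-s_1|\,dh\qquad\text{satisfies}\qquad\|S_r\|_Y\le Cr .$$
The corresponding differences of $\gamma P$ are bounded pointwise by $C(r+\Lambda_r(t))$, where $\Lambda_r(t)=\sum_i\lambda_i([t-r^2,t+r^2])$. Hence $k_r*s_+\le s_++S_r+C(r+\Lambda_r)$. Since $\theta_\rho\le s_+/\rho+q_\rho$ and $k_r*\theta_\rho\le M$, we obtain
$$k_r*\theta_\rho\le s_+/\rho+k_r*q_\rho+\Theta_\rho,\qquad\Theta_\rho=S_r/\rho+C\delta+\beta_\rho,\qquad\beta_\rho=\min(C\Lambda_r/\rho,M).$$

The function $\beta_\rho$ depends only on $t$. Its $L_1$-norm is at most $Cr^2/\rho$, and its variation is at most $C/\rho$. Thus
$$\|\beta_\rho(\cdot+h)-\beta_\rho\|_{L_2}^2\le CM\min(|h|,r^2)/\rho .$$
Integration against $|h|^{-3/2}dh$ gives $\|\beta_\rho\|_Y^2\le CMr/\rho=CM\delta$. So $\|\Theta_\rho\|_Y\le C_M\delta^{1/2}$.

The functions $(k_r*\theta_\rho-k_r*q_\rho-\Theta_\rho)_+$ lie between $0$ and $|\sigma|/\rho$, so they belong to $\mathcal J$. A subsequence converges weakly to $(\theta-\Theta)_+$, where $\|\Theta\|_Y\le C_M\delta^{1/2}$. Since $\mathcal J$ is weakly closed, letting $\delta\to0$ proves (5.2). In the same way, $\gamma u\min(v_+,M)\in\mathcal J$.

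*Step 4: Conclusion.* By Step 3, $v=0$ a.e. on $\{0<u<1\}$, because $\sigma=0$ there. Let $v^M$ be the truncation of $v$ at $\pm M$. Then
$$\gamma v^M=\big[\gamma(1-u)v^M_+-\gamma uv^M_-\big]+\big[\gamma uv^M_+-\gamma(1-u)v^M_-\big].$$
The second bracket belongs to $\mathcal J$. The first belongs to $Y$; it is nonnegative on $\{u=0\}$, nonpositive on $\{u=1\}$, and zero elsewhere. So it pairs nonnegatively with $\mathcal T$, and $\langle z,\gamma v^M\rangle\ge0$. A partition of unity, (Y1) and (Y2) give $\langle z,v\rangle\ge0$. □

For the state constraints we use a *rank condition*. It is void if no state constraint is active.

- **(R)** For each $t_0\in\bigcup I_i$ there are an open set $\Gamma_0\subset\Gamma$ and $\varepsilon_0>0$ with two properties. First, $\varepsilon_0\le u^o\le1-\varepsilon_0$ for a.e. $(t,x)$ with $|t-t_0|<\varepsilon_0$ and $x\in\Gamma_0$. Second, the functions $\Phi_i|_{\Gamma_0}$ with $t_0\in I_i$ are linearly independent.

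Let $E=\{h\in H^{3/4}(0,T)^k:h(0)=0\}$, and let $E_\infty$ be the space of its Lipschitz continuous elements. Put $\mathcal Gz=(G_iy_z)_i$. Then
$$(G_iy_z)'=\int_\Gamma\Phi_iz+l_i(y_z),\qquad l_i(y)=\int_\Gamma(b_w\Phi_i-\partial_n\Phi_i)y+\int_\Omega(\Delta\Phi_i-\Phi_i)y.\tag{5.3}$$
Differentiation maps $E$ isomorphically onto $H^{-1/4}(0,T)^k$. Hence $\mathcal G$ is continuous from $X$ to $E$ and from $L_\infty$ to $E_\infty$.

**Lemma 5.2.** *Assume (R). There are neighbourhoods $J_i$ of $I_i$, a compact set $S\subset\overline{\Gamma_T}$ on which $u^o$ is essentially bounded away from $0$ and $1$, and a linear operator $R$ with the following properties. It is continuous from $E$ to $X$ and from $E_\infty$ to $L_\infty$, every $Rh$ is supported in $S$, and $(\mathcal GRh)_i=h_i$ on $J_i$.*

*Proof.* Near each $t_0$, choose functions in $C_c^\infty(\Gamma_0)$ dual to the active $\Phi_i$, and choose the zero function for the inactive indices. Glue them by a partition of unity in time, with patches so small that they miss the sets $I_i$ not containing $t_0$. This yields smooth functions $e_j(t,x)$, supported in a set $S$ as required, such that
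$$M_{ij}(t):=\int_\Gamma\Phi_ie_j(t)=\delta_{ij}\qquad\text{for }t\in J_i .$$
Put $R_0\xi=\sum_je_j\xi_j'$. By (5.3),
$$\mathcal GR_0\xi=M\xi+\mathcal V\xi,\qquad(\mathcal V\xi)(t)=\int_0^t\big(l(y_{R_0\xi})-M'\xi\big)\,ds .$$
The operator $\mathcal V$ maps $E$ continuously into $E\cap H^1$. By (K1) and Gronwall's lemma,
$$|(\mathcal V\xi)'(t)|\le C\int_0^t(t-s)^{-1/2}|\xi'(s)|\,ds\qquad\text{for }\xi\in E\cap H^1 .$$
So $I+\mathcal V$ is invertible on $E\cap H^1$ and on $E_\infty$. It is then invertible on $E$, with inverse $I-(I+\mathcal V)^{-1}\mathcal V$. We take $R=R_0(I+\mathcal V)^{-1}$. □

We put $\Pi=I-R\mathcal G$. This operator is continuous on $X$ and on $L_\infty$, and $(\mathcal G\Pi z)_i=0$ on $J_i$.

We say that *weak growth holds with $\delta\ge0$* if (4.2) is true for all admissible pairs with $\|w-w^o\|_\infty+\|u-u^o\|_\infty$ sufficiently small. For $\delta=0$, this is local optimality in the sense of [13].

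**Lemma 5.3.** *Assume (R) and weak growth with $\delta\ge0$. Let $z$ be attainable, with $G_iy_z\le0$ on $I_i$ and $G_iy_z=0$ on $\operatorname{supp}\lambda_i$ for all $i$. Then $Q(z)\ge2\delta\|z\|^2$.*

*Proof.* Put $h^0=\mathcal Gz$. The functions $(h_i^0-\varepsilon)_+-(h_i^0+\varepsilon)_-$ converge to $h^0_i$ in $H^{3/4}$ as $\varepsilon\to0$. They vanish near the zeros of $h_i^0$ and are nonpositive near $I_i$. By mollification, $h^0$ is a limit in $E$ of functions $h\in E_\infty$ with $h_i\le0$ near $I_i$ and $h_i=0$ on $\operatorname{supp}\lambda_i$. Fix such an $h$, and take $\zeta_\rho$ from Definition 2.

Consider the equation
$$y=y_{z_\rho},\qquad z_\rho=\Pi\zeta_\rho+\rho Rh+\Pi\mathcal N(y).$$
For small $\rho$, its right-hand side is a contraction on a small ball of $C(\overline{\Omega_T})$. The solution satisfies $\|y\|_\infty\le C(\varepsilon_\rho+\rho)$. Define
$$\zeta=z_\rho-\mathcal N(y)=\zeta_\rho+R\big(\rho h-\mathcal G\zeta_\rho-\mathcal G\mathcal N(y)\big),\qquad w=w^o+y,\qquad u=u^o+\zeta/b_2(\cdot,w).$$
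Then $(w,u)$ solves (2.1). The difference $\zeta-\zeta_\rho$ is supported in $S$ and tends to zero uniformly. Hence (2.2) holds for small $\rho$, and $\|u-u^o\|_\infty\to0$. Since $G_iy=\rho h_i$ on $J_i$, the constraint (2.3) holds near $I_i$. It holds elsewhere because $\|y\|_\infty\to0$.

Furthermore, $\int G_iy\,d\lambda_i=0$. Since $\sigma=0$ a.e. on $S$, we have $\int\sigma\zeta=\int\sigma\zeta_\rho=o(\rho^2)$. By (4.1),
$$z_\rho/\rho\to z_h:=z+R(h-h^0).$$
Lemma 4.1 and (4.2) give $Q(z_h)\ge2\delta\|z_h\|^2$. Now let $h\to h^0$. □

Theorem 4.2 and Lemmas 5.1 and 5.3 together prove our main result.

**Theorem 5.4.** *Let $(w^o,u^o)$ be stationary for (P) and satisfy (L1), (L2). Consider the following statements.*

1. *$Q(z)>0$ for all $z\in\mathcal C\setminus\{0\}$.*
2. *For some $\delta,\varepsilon>0$, inequality (4.2) holds for all admissible pairs with $\|w-w^o\|_\infty\le\varepsilon$.*
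3. *Weak growth holds with some $\delta>0$.*

*Then $1\Rightarrow2\Rightarrow3$. If (R) holds, in particular if no state constraint is active, the three statements are equivalent. In that case, local optimality implies $Q\ge0$ on $\mathcal C$.*

## 6. Verification of the Legendre conditions

Conditions (L1) and (L2) can be checked pointwise. We now show that they cannot be improved. Let $Z_0\subset Z$ be the *singular set*, that is, the support of the surface measure of $\Gamma_T$ restricted to $\{\sigma=0\}$.

**Theorem 6.1.** *Assume (R) and weak growth with $\delta\ge0$. Conditions (L1), (L2) are not assumed.*

*(i) $a\ge\delta$ on $Z_0$.*

*(ii) If $u^o$ is essentially bounded away from $0$ and $1$ near $(T,x_0)$, then $\varphi_{ww}(x_0)+\sqrt2\,a(T,x_0)\ge\sqrt2\,\delta$.*

*Proof.* Let $z_r\in L_\infty$, $\|z_r\|=1$, have supports shrinking to a point $(t_0,x_0)$ as $r\to0$. Write $y_r=y_{z_r}$.

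Since $\dim\Gamma\ge1$, there are smooth functions on $\Gamma$ that equal 1 near $x_0$ and have arbitrarily small $H^{1/2}(\Gamma)$-norm. Inserting them into test functions $\theta(t)\Phi(x)$ shows that $\int_\Gamma\Phi z_r\to0$ in $H^{-1/4}(0,T)$ for every smooth $\Phi$. Hence $z_r\rightharpoonup0$. By (5.3) and compactness, $\mathcal Gz_r\to0$ in $E$, so $\Pi z_r-z_r\to0$ in $X$.

Apply (2.5) with $c\ge0$ vanishing near $(t_0,x_0)$. This gives $\int_\Omega c(T)y_r(T)^2\to0$. Also, the product of $a-a(t_0,x_0)$ with a cut-off function at the scale of $\operatorname{supp}z_r$ tends to zero in $C^{2/3}$. By (Y3), we conclude that
$$Q(\Pi z_r)=2a(t_0,x_0)+\varphi_{ww}(x_0)\|y_r(T)\|^2+o(1),\tag{6.1}$$
and $y_r(T)\to0$ if $t_0<T$.

(i) Let $(t_0,x_0)\in Z_0$ with $t_0<T$. In each neighbourhood of this point, one of the sets $\{\sigma=0,\ u^o\le\frac12\}$ and $\{\sigma=0,\ u^o>\frac12\}$ has positive measure. Let $z_r$ be the normalized indicator function of that piece, with a minus sign in the second case. Then $\Pi z_r$ is attainable, with $\zeta_\rho=\rho\Pi z_r$. Lemma 5.3 and (6.1) give $a(t_0,x_0)\ge\delta$. Continuity extends this to all of $Z_0$.

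(ii) By Lemma 2.2(i), there is a solution $v(t,s)$ of the heat equation for $t\le0$, $s>0$, with smooth compactly supported flux, such that
$$\|v(0)\|^2\Big/\Big(\tfrac12\|v(0)\|^2+\iint v_s^2\Big)$$
is as close to $\sqrt2$ as we wish. Take $\gamma\in C_c^\infty(\mathbb R^n)$ with $\gamma(0)=1$, and put
$$\tilde y_r=\gamma\Big(\frac{x-x_0}{\sqrt r}\Big)\,v\Big(\frac{t-T}{r^2},\frac{\operatorname{dist}(x,\Gamma)}r\Big),\qquad z_r=\partial_n\tilde y_r-b_w\tilde y_r .$$
Then $|||\tilde y_r|||^2$ is of order $r^{(n+1)/2}$, and $\|\tilde y_r(T)\|^2/|||\tilde y_r|||^2$ tends to the above quotient.

The residual $(\partial_t-\Delta+1)\tilde y_r$ has $L_2(\Omega_T)$-norm $O(r^{-1/2}|||\tilde y_r|||)$ and is supported in a time interval of length $O(r^2)$. Its norm in $L_1(0,T;L_2(\Omega))$ is therefore $O(r^{1/2}|||\tilde y_r|||)$. By the energy estimate, $|||y_{z_r}-\tilde y_r|||=o(|||\tilde y_r|||)$.

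For small $r$, the direction $\Pi z_r$ is attainable. After normalization, Lemma 5.3 and (6.1) give $2a(T,x_0)+\sqrt2\,\varphi_{ww}(x_0)\ge2\delta$. □

**Corollary 1.** *Assume (R) and $Z=Z_0$. Suppose that $u^o$ is essentially bounded away from $0$ and $1$ near each point of $Z\cap\{t=T\}$. Then statement 2 of Theorem 5.4 holds if and only if (L1), (L2) hold and $Q>0$ on $\mathcal C\setminus\{0\}$.*

**Corollary 2.** *If $(w^o,u^o)$ is locally optimal and no state constraint is active, then $u^o\in\{0,1\}$ almost everywhere on $\{a<0\}$.*

We close with two examples.

**Example 1.** Consider the control of a heat transfer coefficient, $\partial_nw=u(\theta-w)$, with the cost $\chi=\alpha u$. Suppose that $w^o\ne\theta$ everywhere on $\overline{\Gamma_T}$. Then $a=\alpha/(\theta-w^o)^2$. For every price $\alpha>0$ and every convex terminal cost, (L1) and (L2) hold automatically. So Theorem 5.4 applies to every stationary pair of this kind.

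**Example 2.** The cone $\mathcal C$ cannot be replaced by the usual critical cone in $L_2$. Let $N\subset(0,T)$ be a compact null set, and let $\sigma_0(t)\ge0$ be smooth with zero set $N$. Take no state constraints and
$$w_0=0,\qquad\varphi=\psi=0,\qquad b=u,\qquad\chi=(\sigma_0(t)+w)u-Mw^2 .$$
The pair $(0,0)$ is stationary, with $p=0$, $\sigma=\sigma_0$ and $a=1$. Moreover,
$$Q(z)=2\|z\|^2-2M\int_{\Gamma_T}y_z^2 .$$
The critical cone in $L_2$ is $\{0\}$. The cone $\mathcal C$ consists of the nonnegative measures in $X$ carried by $N\times\Gamma$. It is nontrivial exactly when $N$ carries a nonzero nonnegative measure in $H^{-1/4}$, that is, one of finite energy for the kernel $|t-s|^{-1/2}$.

We apply Frostman's theorem [16] and Theorem 5.4. If $N$ has Hausdorff dimension less than $1/2$, then $(0,0)$ is a strong local minimizer for every $M$. If $N$ is a copy of the middle-thirds Cantor set, whose dimension exceeds $1/2$, then for large $M$ the pair $(0,0)$ is not even a local minimizer with respect to $L_\infty$-variations of the control.

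## References

[1] D. N. Arnold and P. J. Noon, *Coercivity of the single layer heat potential*, J. Comput. Math., 7 (1989), pp. 100–104.

[2] M. S. Aronna, J. F. Bonnans, A. V. Dmitruk, and P. A. Lotito, *Quadratic order conditions for bang-singular extremals*, Numer. Algebra Control Optim., 2 (2012), pp. 511–546.

[3] M. S. Aronna, J. F. Bonnans, and B. S. Goh, *Second order analysis of control-affine problems with scalar state constraint*, Math. Program., 160 (2016), pp. 115–147.

[4] M. S. Aronna, J. F. Bonnans, and A. Kröner, *State constrained control-affine parabolic problems II: Second order sufficient optimality conditions*, SIAM J. Control Optim., 59 (2021); arXiv:1909.05056.

[5] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] E. Casas, *Second order analysis for bang-bang control problems of PDEs*, SIAM J. Control Optim., 50 (2012), pp. 2355–2372.

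[7] E. Casas, J. C. de los Reyes, and F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim., 19 (2008), pp. 616–643.

[8] E. Casas and M. Mateos, *Critical cones for sufficient second order conditions in PDE constrained optimization*, SIAM J. Optim., 30 (2020), pp. 585–603.

[9] E. Casas and M. Mateos, *Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method*, arXiv:2505.24237.

[10] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Second-order analysis and numerical approximation for bang-bang bilinear control problems*, SIAM J. Control Optim., 56 (2018), pp. 4203–4227.

[11] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[12] M. Costabel, *Boundary integral operators for the heat equation*, Integral Equations Operator Theory, 13 (1990), pp. 498–552.

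[13] H. Goldberg and F. Tröltzsch, *Second order sufficient optimality conditions for a class of non-linear parabolic boundary control problems*, SIAM J. Control Optim., 31 (1993), pp. 1007–1025.

[14] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, Providence, 1968.

[15] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vols. I, II, Springer, Berlin, 1972.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[17] I. Mazari and Y. Privat, *Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients*, arXiv:2110.05930.

[18] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[19] J.-P. Raymond and F. Tröltzsch, *Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints*, Discrete Contin. Dynam. Systems, 6 (2000), pp. 431–450.
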